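# Dimension-free convergence conditions for restarted GMRES augmented with the eigenspace closest to zero

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study GMRES($m,k$) augmented with an exact invariant subspace belonging to the $k$ eigenvalues closest to zero. For Hermitian matrices the effect of this choice follows from the Courant–Fischer theorem. We prove a counterpart for non-normal matrices which involves neither the order of the matrix, nor a spectral gap, nor the conditioning of eigenvectors.

If the skew-Hermitian part has norm $\delta$ and $m\ge2$, the method converges for every initial approximation once the $(k+1)$st smallest singular value exceeds $\delta(\frac2\pi\log k+14)$. The coefficient $2/\pi$ is best possible for every fixed $m$. If the field of values lies in the sector $|\arg z|\le\alpha\le\pi/2$, deflating the eigenspace removes the $k$ smallest singular values and changes the others by a factor of at most $e^{11\alpha}k^{2\alpha/\pi}$. This exponent is sharp. If the field of values lies in a parabola, an explicit condition on $k$ gives nearly the Chebyshev rate of the deflated Hermitian part, for all $m$. For convection–diffusion problems with fixed coefficients and quasi-uniform meshes, this condition holds for all large $k$, independently of the mesh size.

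KEY WORDS: restarted GMRES; augmented Krylov subspace; invariant subspace; stagnation; field of values; non-normal matrices

## 1. INTRODUCTION

Let

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n \tag{1}$$

be a non-singular system. The GMRES($m,k$) method of Morgan [1] enlarges the $m$-dimensional Krylov subspace of each restarted run by a space of dimension $k$. Ideally this is the invariant subspace $\mathscr Z$ of the $k$ eigenvalues closest to zero, and the method is expected to behave as if those eigenvalues were absent.

For non-normal matrices this expectation is hard to justify. The spectral bounds which support it contain condition numbers of eigenvectors or eigenvalues, or norms of projectors or resolvents [1–3]. These factors may be arbitrarily large, and in a restarted method they are paid in every run. The spectrum alone cannot decide the matter [4]. Spillane and Szyld [5, 6] obtain a priori bounds by deflating other spaces, built from the Hermitian and skew-Hermitian parts of $A$. Even for convection–diffusion matrices, the relation between eigeninformation and the speed of GMRES is listed as an open question [7].

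Zítko [8] gave convergence conditions which are free of such factors. The residuals are orthogonal to $\mathscr Z$, so it suffices to control the forms $w^HA^jw$ on $\mathscr Z^\perp$. His conditions leave open whether the eigenspace actually makes these forms large. There is a natural benchmark. If $\mu_1\le\dots\le\mu_n$ are the eigenvalues of the Hermitian part of $A$, then the Courant–Fischer theorem gives

$$\max_{\dim\mathscr X=k}\ \min_{w\perp\mathscr X,\ \|w\|=1}\operatorname{Re}w^HAw=\mu_{k+1}. \tag{2}$$

The optimal space is in general not invariant under $A$.

We determine how far an eigenspace can fall short of this optimum. For every matrix whose skew-Hermitian part has norm $\delta$, the invariant subspace $\mathscr Z$ of the $k$ leftmost eigenvalues satisfies

$$\min_{w\perp\mathscr Z,\ \|w\|=1}\operatorname{Re}w^HAw\ \ge\ \mu_{k+1}-\delta\Big(\frac2\pi\log k+8\Big). \tag{3}$$

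This is sharp apart from the value of the additive constant. It is the first case of a reverse interlacing theorem. That theorem has a version for the eigenvalues closest to zero, and a multiplicative version for fields of values in a sector. Our convergence conditions and rates follow from these.

The closest earlier inequalities are those of Kahan [9], Schönhage [10] and Pokrzywa [11] for nearly Hermitian matrices, which are related to the Gohberg–Krein theory of triangular truncation [12]. The coefficient $2/\pi$ already occurs in that work. These inequalities give (3) with a loss of order $\delta\log n$, which is unbounded under mesh refinement. The new point is that only the number of added vectors enters.

Section 2 reduces one run of the method to a block of the Schur form. Section 3 contains the inequalities and the convergence theorems. Section 4 shows their sharpness and treats elliptic problems.

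We use the following notation. The superscript $H$ denotes the conjugate transpose. For a square matrix $M$ we put $\operatorname{Re}M=(M+M^H)/2$ and $\operatorname{Im}M=(M-M^H)/(2i)$, and $F(M)$ is the field of values. The eigenvalues of $\operatorname{Re}M$, their moduli, and the singular values of $M$ are denoted by $\mu_j(M)$, $\nu_j(M)$ and $\sigma_j(M)$. **Each of these sequences is arranged in increasing order.** The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The set $\mathscr P_m^*$ consists of the polynomials $q$ of degree at most $m$ with $q(0)=1$, and $T_m$ is the Chebyshev polynomial. Arithmetic is exact, $1\le k<n$, and

$$\ell_k=\frac2\pi\log k+8 .$$

## 2. ONE RUN OF GMRES($m,k$)

A run with the added space $\mathscr Y$ replaces the residual $r$ by the shortest vector $r_+$ of the form $q(A)r-Ay$, where $q\in\mathscr P_m^*$ and $y\in\mathscr Y$. We call the method convergent if the residuals tend to zero for every initial approximation.

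Let $\mathscr Y=\mathscr Z$ be invariant. Take a unitary matrix $(Z,Q)$ such that the $k$ columns of $Z$ span $\mathscr Z$. Then

$$(Z,Q)^HA(Z,Q)=\begin{pmatrix}A_1&A_{12}\\0&B\end{pmatrix}. \tag{4}$$

The eigenvalues $\lambda$ of $A_1$ will be called *added*, and the eigenvalues $\lambda'$ of $B$ *remaining*. We say that $\mathscr Z$ belongs to the $k$ eigenvalues closest to zero if always $|\lambda|\le|\lambda'|$. Such a space exists by Schur's theorem. Ties may be broken arbitrarily, and Jordan chains may be cut.

Since $A\mathscr Z=\mathscr Z$ and $Q^HA=BQ^H$, every run satisfies

$$\|r_+\|=\min_{q\in\mathscr P_m^*}\|q(B)Q^Hr\|. \tag{5}$$

In particular, the method stagnates for ever at $r=Qw\neq0$ if

$$w^HB^jw=0\qquad\text{for }j=1,\dots,m. \tag{6}$$

This is the system considered in Reference [8, Corollary 3.6].

*Remark 2.1*

A bound for $\|q(B)\|$ also applies to approximate eigenspaces. Suppose that two consecutive runs use $\mathscr Y$ and $\mathscr Y_+$. Let the orthogonal projectors $P$ and $P_+$ onto $(A\mathscr Y)^\perp$ and $(A\mathscr Y_+)^\perp$ lie within distance $\eta$ of $QQ^H$. Then the second run multiplies the residual norm by at most $\|P_+q(A)P\|\le\|q(B)\|+2\eta\|q(A)\|$.

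## 3. THEORETICAL ANALYSIS OF CONVERGENCE

We shall use repeatedly that a block upper triangular matrix $M$ with diagonal blocks $M_1$, $M_2$ satisfies

$$\|\operatorname{Re}M-(\operatorname{Re}M_1\oplus\operatorname{Re}M_2)\|\le\|\operatorname{Im}M\|. \tag{7}$$

Indeed, the left-hand side is the norm of an off-diagonal block of $\operatorname{Im}M$.

The first lemma constructs a triangular test matrix. The cut-off used in it imitates a classical device from the theory of conjugate functions, and the determinant estimate is in the spirit of Reference [12].

**Lemma 3.1**

Let $P$ be an orthogonal projector of rank $j$, and let $t\ge2$. There is an upper triangular matrix $W$ with non-negative diagonal such that

$$0\le P-\operatorname{Re}W\le\frac1tI,\qquad \|\operatorname{Im}W\|_1\le j\,\omega(t),\qquad \omega(t):=\frac2\pi\log t+\frac43+\frac1t. \tag{8}$$

*Proof*

Let $V=P+iX$, with $X$ Hermitian, be the upper triangular matrix with real diagonal and Hermitian part $P$. Then $\operatorname{tr}V=j$ and $\|X\|_F^2\le\|P\|_F^2=j$. Put

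$$E=(I+tV)^{-1},\qquad E_0=(I+itX)^{-1},\qquad W=V-\frac1t(I-E).$$

A diagonal entry $v\ge0$ of $V$ gives the diagonal entry $tv^2/(1+tv)\ge0$ of $W$. Since $\operatorname{Re}V\ge0$, the matrix $2E-I=(I-tV)(I+tV)^{-1}$ is a contraction. Hence $0\le\operatorname{Re}E\le I$, which proves the first assertion.

The matrix $2E_0-I$ is unitary, so $\|E-E_0\|\le1$. Moreover, $E_0-E=tEPE_0$ has rank at most $j$. Thus $\operatorname{Im}W=X+t^{-1}\operatorname{Im}E$ differs by at most $j/t$ in trace norm from

$$X+t^{-1}\operatorname{Im}E_0=t^2X^3(I+t^2X^2)^{-1}.$$

If $x_p$ are the moduli of the eigenvalues of $X$, we obtain

$$\|\operatorname{Im}W\|_1\le\frac jt+\frac1t\sum_p\frac{(tx_p)^3}{1+(tx_p)^2}. \tag{9}$$

For $y\ge0$ we have

$$\frac{y^3}{1+y^2}\le\frac2\pi\,y\arctan y+\frac14\log(1+y^2). \tag{10}$$

For $y\le1$ this follows from $y^2/(1+y^2)\le y/2\le\frac2\pi\arctan y$. For $y\ge1$, use $\frac2\pi y\arctan y\ge y-\frac2\pi$. It then suffices to note that $y/(1+y^2)+\frac14\log(1+y^2)$ exceeds $2/\pi$ at $y=1$ and has the positive derivative $(2+y(y-1)^2)/(2(1+y^2)^2)$.

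For $s\ge0$ let

$$f(s)=\log|\det(I+isX)|=\tfrac12\sum_p\log(1+s^2x_p^2).$$

Clearly $f(s)\le js^2/2$. The function $\log|\det(I+\tau P+isX)|$ is non-decreasing for $\tau\ge0$, because its derivative is $\operatorname{tr}\big(P\operatorname{Re}[(I+\tau P+isX)^{-1}]\big)\ge0$. As $V$ is triangular, it follows that

$$f(s)\le\log\det(I+sV)\le s\operatorname{tr}V=js.$$

We integrate by parts, using the first bound for $s\le2$ and the second for $s\ge2$:

$$\sum_px_p\arctan(tx_p)=\int_0^t\frac{f'(s)}s\,ds=\frac{f(t)}t+\int_0^t\frac{f(s)}{s^2}\,ds\le j\Big(2+\log\frac t2\Big).$$

The logarithmic term of (10) contributes $f(t)/(2t)\le j/2$ to (9). Since $\frac2\pi(2-\log2)+\frac12<\frac43$, the lemma follows. □

The next lemma is where the order of the matrix disappears. Exponential decay at an unspecified rate is what one expects from the comparison theorems of Markus and Matsaev [13]. We need the exact rate.

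**Lemma 3.2**

Let $\|\operatorname{Im}M\|\le1$ and $y\in\mathbb R$. Suppose that all eigenvalues of $M$ have real part at most $y$, and that at most $l$ eigenvalues of $\operatorname{Re}M$ exceed $y$. Then, for $u>0$, the number of eigenvalues of $\operatorname{Re}M$ in $[y+u,\infty)$ is at most

$$l\exp\Big(\frac\pi2(3.2-u)\Big). \tag{11}$$

*Proof*

We may assume that $y=0$, that $M$ is upper triangular, and that $\operatorname{Re}M$ has exactly $l\ge1$ positive eigenvalues. For $j\le l$ let $S_j$ be the sum of the $j$ largest, and let $P$ project onto corresponding eigenvectors. Take $W$ from Lemma 3.1. Both $M$ and $W$ are upper triangular, so

$$\operatorname{tr}(\operatorname{Re}M\operatorname{Re}W)-\operatorname{tr}(\operatorname{Im}M\operatorname{Im}W)=\operatorname{Re}\operatorname{tr}(MW)\le0.$$

By (8), $\operatorname{tr}\big(\operatorname{Re}M\,(P-\operatorname{Re}W)\big)\le S_l/t$. Therefore

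$$S_j\le S_l/t+j\,\omega(t).$$

The choice $j=l$, $t=7$ gives $S_l\le\frac76l\,\omega(7)$. For general $j$ we then take $t=7l/j$ and obtain

$$\frac{S_j}j\le\frac76\,\omega(7)+\frac2\pi\log\frac lj<3.2+\frac2\pi\log\frac lj.$$

If $j\ge1$ eigenvalues are at least $u$, then $u\le S_j/j$. This proves (11). □

Replacing $M$ by $-M$ gives the mirror image of the lemma, which we use without further comment. We also need a two-sided form.

**Lemma 3.3**

Let $\|\operatorname{Im}M\|\le1$, and let all eigenvalues $\lambda$ of $M$ satisfy $|\operatorname{Re}\lambda|\ge y$. Suppose that $\operatorname{Re}M$ has at most $l$ eigenvalues in $(-y,y)$ and that $u:=y-\nu_j(M)>0$. Then

$$u\le\frac2\pi\log\frac{2l}j+5.2. \tag{12}$$

*Proof*

Since $j\le l$, we may assume $y\ge u>5.2$. Bring $M$ unitarily to block triangular form with diagonal blocks $M_-$ and $M_+$, whose spectra lie in the left and right half-planes. One block may be empty. By (7), the matrix $\operatorname{Re}M_-\oplus\operatorname{Re}M_+$ has at most $l$ eigenvalues in $J=(-y+1,y-1)$. It has at least $j$ eigenvalues in $J'=[-y+u-1,\,y-u+1]$.

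Let $l_-$ count the eigenvalues of $\operatorname{Re}M_-$ above $-y+1$, and let $l_+$ count those of $\operatorname{Re}M_+$ below $y-1$. The length of $J$ exceeds $8$, so by Lemma 3.2 at least half of each group lies in $J$. Hence $l_-+l_+\le2l$.

The interval $J'$ lies at distance $u-2$ from the ends of $J$. A second application of Lemma 3.2 gives $j\le2l\exp(\frac\pi2(5.2-u))$. □

We can now prove the reverse interlacing theorem. It does not require $A$ to be non-singular.

**Theorem 3.4**

Let $A$ have the form (4), let $\|\operatorname{Im}A\|\le\delta$, and let $1\le j\le n-k$.

(a) Let $\eta\ge0$. If $\operatorname{Re}\lambda\le\operatorname{Re}\lambda'+\eta$ for all added $\lambda$ and remaining $\lambda'$, then

$$\mu_{k+j}(A)-\delta\ell_k-\eta\ \le\ \mu_j(B)\ \le\ \mu_{k+j}(A). \tag{13}$$

(b) If $\mathscr Z$ belongs to the $k$ eigenvalues closest to zero, then

$$\nu_j(B)\ \ge\ \nu_{k+j}(A)-\delta(\ell_k+4). \tag{14}$$

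*Proof*

By continuity in $\delta$ and scaling, we may take $\delta=1$. The upper bound in (13) is Cauchy's interlacing inequality.

(a) Put $\rho=\min\operatorname{Re}\lambda'$ and $x=\mu_{k+j}(A)-1$. Let $d$ be the number of eigenvalues of $\operatorname{Re}A_1$ in $[x,\infty)$. By (7), the matrix $\operatorname{Re}A_1\oplus\operatorname{Re}B$ has at most $k+j-1$ eigenvalues below $x$. Hence $\operatorname{Re}B$ has at most $j-1+d$ eigenvalues below $x$. If $d=0$, then $\mu_j(B)\ge x$ and we are done.

Let $d\ge1$, so that $j-1+d\le jd$. We have

$$x\le\rho+\eta+\frac2\pi\log\frac kd+3.2 .$$

This is trivial if $x\le\rho+\eta$. Otherwise it follows from Lemma 3.2 for $A_1$ with $l=k$.

Next apply Lemma 3.2 to $B$ at the level $y=\min(x,\rho)$, with $l=jd$. It gives

$$\mu_j(B)\ge y-\frac2\pi\log d-3.2 .$$

When the two inequalities are combined, $d$ cancels. The result is $\mu_j(B)\ge\mu_{k+j}(A)-\eta-\frac2\pi\log k-7.4$.

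(b) Put $\rho=\min|\lambda'|$ and $x=\nu_{k+j}(A)-1$. Then $|\operatorname{Re}\lambda|\le\rho$ and $|\operatorname{Re}\lambda'|\ge\rho-1$. Let $d$ count the eigenvalues of $\operatorname{Re}A_1$ of modulus at least $x$. As before, $\operatorname{Re}B$ has at most $j-1+d$ eigenvalues of modulus less than $x$, and we may assume $d\ge1$.

Apply Lemma 3.2 at both ends of the spectrum of $A_1$. Apply Lemma 3.3 to $B$ with $y=\min(x,\rho-1)$ and $l=jd$. We obtain

$$x\le\rho+\frac2\pi\log\frac{2k}d+3.2,\qquad \nu_j(B)\ge y-\frac2\pi\log(2d)-5.2 .$$

The total loss is at most $\frac2\pi\log(4k)+10.4<\ell_k+4$. □

Inequality (3) is the case $j=1$, $\eta=0$ of (13). We deduce two convergence conditions which can be tested without knowing the eigenspace.

**Corollary 3.5**

GMRES($m,k$) augmented with $\mathscr Z$ is convergent in each of the following cases.

(i) There is a polynomial $p$ of degree at most $m$ with $p(0)=0$ such that $\mathscr Z$ belongs to $k$ eigenvalues with the smallest values of $\operatorname{Re}p(\lambda)$, and

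$$\gamma:=\mu_{k+1}(p(A))-\ell_k\|\operatorname{Im}p(A)\|>0.$$

In this case $\|r_+\|^2/\|r\|^2\le1-\gamma^2/\|p(A)\|^2$.

(ii) We have $m\ge2$, the space $\mathscr Z$ belongs to the $k$ eigenvalues closest to zero, and

$$\gamma:=\sigma_{k+1}(A)-\Big(\frac2\pi\log k+14\Big)\|\operatorname{Im}A\|>0. \tag{15}$$

In this case $\|r_+\|^2/\|r\|^2\le(1-\gamma^2/\|A\|^2)^{\lfloor m/2\rfloor}$.

*Proof*

(i) Theorem 3.4(a) for $p(A)$ gives $\operatorname{Re}p(B)\ge\gamma I$. Take $q=1-\gamma p/\|p(A)\|^2$ in (5).

(ii) Put $\delta=\|\operatorname{Im}A\|$. Since $\nu_{k+1}(A)\ge\sigma_{k+1}(A)-\delta$, inequality (14) gives $g:=\|(\operatorname{Re}B)w\|\ge\gamma+\delta$ for every unit vector $w$. Moreover,

$$\operatorname{Re}w^HB^2w=g^2-\|(\operatorname{Im}B)w\|^2\ge g^2-\delta^2,\qquad\|B^2w\|\le\|A\|(g+\delta).$$

The cosine of the angle between $w$ and $B^2w$ is thus at least $\gamma/\|A\|$. Hence $\|w-\tau B^2w\|^2\le1-\gamma^2/\|A\|^2$ for a suitable $\tau$. Use $\lfloor m/2\rfloor$ such steps in (5). □

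*Remark 3.1*

The passage from a definite Hermitian part to a residual bound is classical [14, 15]. What is new is the guarantee of definiteness on $\mathscr Z^\perp$.

For $m=1$, condition (i) differs from a necessary one only by the logarithmic term. Indeed, if any $k$-dimensional space $\mathscr Y$ makes GMRES($1,k$) convergent, then $w^HAw\ne0$ for all non-zero $w\perp A\mathscr Y$. Convexity of the field of values and (2) then give $\mu_{k+1}(e^{i\theta}A)>0$ for some $\theta$.

The skew-Hermitian part of a discretized differential operator is usually small only relative to the Hermitian part. We treat this situation by taking logarithms. Put $\Sigma_\alpha=\{z:|\arg z|\le\alpha\}\cup\{0\}$. The first two assertions below are of a known type [16, 17], and we include their short proofs.

**Lemma 3.6**

Let $M$ be non-singular, $F(M)\subset\Sigma_\alpha$ and $0\le\alpha\le\pi/2$. The principal logarithm $L=\log M$ satisfies

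(i) $\|\operatorname{Im}L\|\le\alpha$;

(ii) $\log\mu_j(M)\le\mu_j(L)\le\log\mu_j(M)+2\log\sec\alpha$, if $\alpha<\pi/2$;

(iii) $|\mu_j(L)-\log\sigma_j(M)|\le3\alpha/2$.

*Proof*

Approximating $M$ by $M+sI$ with $s\downarrow0$, we may assume $\alpha<\pi/2$. Write $M=G+iK$ with $G$ and $K$ Hermitian. Then $\pm K\le G\tan\alpha$, and non-singularity forces $G>0$. We use the formula

$$\log M=\int_0^\infty\big[(1+s)^{-1}I-(M+sI)^{-1}\big]\,ds. \tag{16}$$

(i) Since $\operatorname{Im}(e^{i\alpha}M)\ge0$, formula (16) for $e^{i\alpha}M$ gives $\operatorname{Im}L+\alpha I\ge0$. The same argument applies to $M^H$.

(ii) The inverse of $\operatorname{Re}[(M+sI)^{-1}]$ is $G+sI+K(G+sI)^{-1}K$. It lies between $G+sI$ and $G\sec^2\alpha+sI$. Hence (16) gives $\log G\le\operatorname{Re}L\le\log(G\sec^2\alpha)$.

(iii) It suffices to bound $\mu_j(L)-\log\sigma_j(M)$ from above, because the lower bound follows by passing to $M^{-1}$. Scale $M$ so that $\sigma_j(M)=1$. Then $\|Mw\|\le\|w\|$ on a $j$-dimensional subspace, and so $\mu_j(M)\le1$. For $\alpha\le2/3$, part (ii) gives $\mu_j(L)\le\tan^2\alpha\le3\alpha/2$.

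For $\alpha>2/3$, note that $\log(I+M)-L=\int_0^1(M+sI)^{-1}ds$ has a non-negative Hermitian part. Unit vectors of the same subspace therefore satisfy

$$\operatorname{Re}w^HLw\le\|\log(I+M)w\|\le\int_0^1\|(I+sM)^{-1}Mw\|\,ds\le1.$$

Thus $\mu_j(L)\le1\le3\alpha/2$. □

**Theorem 3.7**

Let $A$ be non-singular and $F(A)\subset\Sigma_\alpha$, where $0\le\alpha\le\pi/2$. Let $\mathscr Z$ belong to the $k$ eigenvalues closest to zero. Then, for $1\le j\le n-k$,

$$e^{-11\alpha}k^{-2\alpha/\pi}\,\sigma_{k+j}(A)\ \le\ \sigma_j(B)\ \le\ \sigma_{k+j}(A), \tag{17}$$

$$\mu_j(B)\ \ge\ \cos^2\alpha\;e^{-\alpha\ell_k}\,\mu_{k+j}(A). \tag{18}$$

If the added and remaining eigenvalues satisfy only $|\lambda|\le e^\eta|\lambda'|$ with $\eta\ge0$, both lower bounds hold with an extra factor $e^{-\eta}$.

*Proof*

The matrix $\log A$ has the form (4) with trailing block $\log B$, and $\operatorname{Re}\log\lambda=\log|\lambda|$. Theorem 3.4(a) and Lemma 3.6(i) give

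$$\mu_j(\log B)\ge\mu_{k+j}(\log A)-\alpha\ell_k-\eta .$$

Since $F(B)\subset F(A)$, parts (iii) and (ii) of Lemma 3.6 apply to both $A$ and $B$. They yield the lower bounds, (18) being trivial for $\alpha=\pi/2$. The upper bound in (17) follows from $\|Bw\|\le\|AQw\|$ and the min–max principle. □

*Remark 3.2*

We have $\|A^{-1}-ZZ^HA^{-1}\|=1/\sigma_1(B)$. So (17) says that projection onto the eigenspace gives a best rank $k$ approximation of $A^{-1}$, up to the factor $e^{11\alpha}k^{2\alpha/\pi}$. This is a quantitative counterpart of the completeness theorems of Keldysh and Lidskii for principal vectors, where the same exponent occurs [18, Chapter V].

We now turn to fields of values in a parabola, and obtain a rate for every restart length. We shall use the following result of Beckermann [19]: if $F(X)$ lies in a convex compact set, then the Faber polynomials of that set have norm at most $2$ at $X$. Let $\mathscr E_\theta$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh\theta$ and $\sinh\theta$. Its Faber polynomials are $2e^{-m\theta}T_m$, so

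$$F(X)\subset\mathscr E_\theta\quad\Longrightarrow\quad\|T_m(X)\|\le e^{m\theta}. \tag{19}$$

**Theorem 3.8**

Let $A$ be non-singular, and suppose that, for some $\beta>0$,

$$F(A)\subset\{z:(\operatorname{Im}z)^2\le\beta^2(\operatorname{Re}z+\beta^2)\}. \tag{20}$$

Let $\mathscr Z$ belong to the $k$ eigenvalues closest to zero. Assume that $\mu_{k+1}(A)>0$ and

$$\varepsilon:=\frac{\beta(\ell_k+1)}{\sqrt{\mu_{k+1}(A)}}<1. \tag{21}$$

Then $\mu_1(B)\ge(1-\varepsilon)\mu_{k+1}(A)$, and GMRES($m,k$) is convergent for every $m\ge1$. Moreover, with an absolute constant $C$,

$$\frac{\|r_+\|}{\|r\|}\le\left[T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)\right]^{-1+C\sqrt\varepsilon},\qquad\kappa:=\max\Big\{2,\frac{\mu_n(A)}{\mu_{k+1}(A)}\Big\}. \tag{22}$$

*Proof*

Scale $A$, and $\beta$ with it, so that $\mu_{k+1}(A)=1$. Then $\beta\le\varepsilon/9$. Put $t=1+\beta^2$.

For $z\in F(A)$ write $x=\operatorname{Re}z+\beta^2\ge0$. Then $\operatorname{Re}(z+t)=x+1$ and $|\operatorname{Im}z|\le\beta\sqrt x\le\beta(x+1)/2$. Hence $F(A+tI)\subset\Sigma_{\beta/2}$. Also $|z|\le\sqrt{x^2+\beta^2x}+\beta^2\le x+\frac32\beta^2$. Taking $z=\lambda'$, we find

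$$|\lambda+t|\le|\lambda'|+t\le x+1+\tfrac52\beta^2\le e^{5\beta^2/2}|\lambda'+t|.$$

Inequality (18) for $A+tI$, with $\alpha=\beta/2$ and $\eta=5\beta^2/2$, now gives

$$\mu_1(B)\ge1-(2+\beta^2)\big(\tfrac12\beta\ell_k+\tfrac{11}4\beta^2\big)\ge1-\beta(\ell_k+1)=1-\varepsilon.$$

Thus $\operatorname{Re}B>0$, and convergence follows as in Corollary 3.5(i).

To prove (22), put $\tau=\sqrt\varepsilon$. If $C\ge10$, the claim is trivial for $\tau>1/10$, so let $\tau\le1/10$. All constants implied by $O(\cdot)$ in this proof are absolute. Write $B=G+iK$ with $G$ and $K$ Hermitian, and define

$$a=1-2\tau,\quad a'=(1+\tau)\kappa,\quad\xi(z)=\frac{a+a'-2z}{a'-a},\quad\Phi(\zeta)=T_m\big(\xi(G+\zeta K)\big),\quad\zeta\in\mathbb C.$$

For a unit vector $w$ we have $g:=w^HGw\in[1-\tau^2,\kappa]$ and $|w^HKw|\le\tau^2\sqrt g$. Since $g-a\ge\tau g$ and $a'-g\ge\tau\kappa$, we can write $\xi(g)=\cos\varphi$ with

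$$\sin\varphi=\frac{2\sqrt{(g-a)(a'-g)}}{a'-a}\ge\frac{2\tau\sqrt{g\kappa}}{a'-a}.$$

Consequently $w^H\xi(G+\zeta K)w$ lies within $\theta\sin\varphi$ of $\cos\varphi$, where $\theta=|\zeta|\tau/\sqrt\kappa$. The identity

$$|\cos(\psi+i\theta)-\cos\varphi|^2=(\cos\psi-\cosh\theta\cos\varphi)^2+\sinh^2\theta\sin^2\varphi$$

shows that this point belongs to $\mathscr E_\theta$. By (19),

$$\|\Phi(\zeta)\|\le e^{s|\zeta|},\qquad s=m\tau/\sqrt\kappa. \tag{23}$$

Put $y=2m\operatorname{artanh}(\kappa^{-1/2})$ and $y_1=2m\operatorname{artanh}\sqrt{a/a'}$. Then $T_m(\frac{\kappa+1}{\kappa-1})=\cosh y$ and $T_m(\xi(0))=\cosh y_1$. We have $s\le\tau y/2$, and $y_1=(1-O(\tau))y$ because $\kappa\ge2$.

Suppose first that $y\ge1$, and take $q(z)=T_m(\xi(z))/\cosh y_1$. By (23) at $\zeta=i$,

$$\log\|q(B)\|\le-\log\cosh y+O(\tau y).$$

Here $y=O(\log\cosh y)$, so (22) follows from (5).

Now let $y<1$. The polynomial $\Phi(\zeta)=\sum_p\Phi_p\zeta^p$ is Hermitian for real $\zeta$, so its coefficients are Hermitian. By (23) and Cauchy's estimate on $|\zeta|=1/s$, we have $\|\Phi_0\|\le1$ and $\|\Phi_p\|\le es^p$. Hence

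$$\|\operatorname{Re}\Phi(i)\|\le1+4s^2,\qquad\|\operatorname{Im}\Phi(i)\|\le4s.$$

Write $N=\tau I+\Phi(i)=R+iJ$ with $R$ and $J$ Hermitian. Put $\rho=1+\tau+4s^2$ and $D=\rho I-R$. Then $0\le D\le4I$ and $\rho I+R\ge2\tau I$, so $\rho^2I-R^2\ge\tau D^2/2$. Since $w^HJw$ is real, every unit vector satisfies

$$\|Nw\|^2\le\rho^2-\frac\tau2\|Dw\|^2+8s\|Dw\|+16s^2\le\rho^2+16s^2+\frac{32s^2}\tau.$$

Thus $\|N\|\le1+\tau+O(\tau y^2)$. For $q(z)=(\tau+T_m(\xi(z)))/(\tau+\cosh y_1)$ this gives

$$\log\|q(B)\|\le-\log\Big(1+\frac{\cosh y_1-1}{1+\tau}\Big)+O(\tau y^2)=-\log\cosh y+O(\tau y^2).$$

Here $y^2=O(\log\cosh y)$, and (22) follows again. □

With the exponent $-1$, the right-hand side of (22) is the classical bound for the Hermitian matrix $\operatorname{Re}A$ after removal of its $k$ smallest eigenvalues. No factor stands in front of it, so the estimate applies to short runs as well as long ones.

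## 4. EXAMPLES, CONCLUSIONS AND REMARKS

We assess the bounds on two families of matrices. The first shows that the dependence on $k$ in Theorems 3.4 and 3.7 cannot be improved.

*Example 1*

Let $S$ be the nilpotent upper shift of order $n$, and put

$$L_n=\frac2\pi\log\big((I+S)(I-S)^{-1}\big)=\frac4\pi\sum_{p\ \mathrm{odd}}\frac{S^p}p.$$

Toeplitz matrices of this kind are the usual extremal examples for triangular truncation. Lemma 3.6(i) gives $\|\operatorname{Im}L_n\|\le1$. The matrix $L_n$ is similar to a single Jordan block. It therefore has exactly one invariant subspace of dimension $k$, and the corresponding trailing block is $L_{n-k}$.

The Rayleigh quotient of $L_n$ at the vector of ones is

$$\frac4\pi\sum_{p\ \mathrm{odd},\ p<n}\Big(\frac1p-\frac1n\Big)\ge\frac2\pi(\log n-1).$$

Now let $n=k+N$, and divide $L_n$ into $N$ diagonal blocks of order at least $k/N$. Apply the last inequality to each block, and use (7) $N-1$ times. This gives

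$$\mu_{k+1}(L_{k+N})\ge\frac2\pi\log\frac kN-N. \tag{24}$$

**Theorem 4.1**

For every $k\ge1$ and each of the following properties, there is a non-singular matrix $A$ which has that property and has exactly one invariant subspace of dimension $k$.

(a) $\|\operatorname{Im}A\|\le1$, and both $\mu_{k+1}(A)-\mu_1(B)$ and $\nu_{k+1}(A)-\nu_1(B)$ are at least $\frac2\pi\log k-1$.

(b) For a prescribed $\alpha\in(0,\pi/2]$, we have $F(A)\subset\Sigma_\alpha$ and $\sigma_{k+1}(A)\ge e^{-5\alpha/2}k^{2\alpha/\pi}\sigma_1(B)$.

(c) For a prescribed $m$, GMRES($m,k$) augmented with the invariant subspace stagnates at some non-zero residual, although $\|\operatorname{Im}A\|\le1$ and

$$\sigma_{k+1}(A)\ge\mu_{k+1}(A)\ge\frac2\pi\log k-C_m.$$

Here $C_m$ depends only on $m$.

*Proof*

(a) Take $A=I+L_{k+1}$. Then $B=1$, and (24) applies with $N=1$.

(b) Take $A=\exp(\alpha L_{k+1})=g(S)$, where $g(z)=((1+z)/(1-z))^{2\alpha/\pi}$. For $0<t<1$, the matrix $g(tS)$ is Toeplitz and its symbol takes values in $\Sigma_\alpha$. Letting $t\to1$ gives $F(A)\subset\Sigma_\alpha$. Again $B=1$, and the claim follows from (24) and Lemma 3.6(iii).

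(c) The function $f(z)=1+\frac2\pi\log\frac{1+z}{1-z}$ vanishes at $z_0=-\tanh(\pi/4)$, and all its powers belong to the Hardy space $H^2$. Hence the Poisson kernel at $z_0$ is a strictly positive continuous solution $u$ of

$$\int_0^{2\pi}f(e^{i\theta})^j\,u(\theta)\,d\theta=0\qquad\text{for }j=1,\dots,m. \tag{25}$$

The real continuous solutions form a closed subspace of finite codimension, so the trigonometric polynomials among them are dense in that subspace. Thus some strictly positive trigonometric polynomial solves (25). By the Fejér–Riesz theorem it equals $|\sum_{p=1}^Nw_pe^{-ip\theta}|^2$ for some $w\in\mathbb C^N$, where $N$ depends only on $m$.

Equations (25) now read $w^H(I+L_N)^jw=0$. So (6) holds for $A=I+L_{k+N}$, and (24) completes the proof. □

Part (c) shows that $2/\pi$ in (15) cannot be lowered for any fixed restart length, whatever rule selects the invariant subspace. Nor can the sector assumption be dropped from Theorem 3.7. The matrix $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ has $B=1$ and $\sigma_2(A)\ge|t|$.

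*Example 2*

On a bounded domain $\Omega\subset\mathbb R^d$, consider the Dirichlet problem for

$$-\nabla\cdot(D\nabla u)+v\cdot\nabla u+cu .$$

The coefficients are bounded and measurable, and $D$ is real, symmetric and uniformly positive definite. The problem may be indefinite. Let $A$ be its Galerkin matrix, assumed non-singular, on any finite-dimensional subspace of $H_0^1(\Omega)$. Suppose that the $L^2$ Gram matrix of the basis has its spectrum in a fixed interval $[1,\Gamma]$. Suitably scaled nodal bases on quasi-uniform meshes have this property.

Let $w$ be a unit coefficient vector, $u$ the corresponding function, and $\mathcal D=\int D\nabla u\cdot\nabla\bar u$. Then $|w^HAw-\mathcal D|\le c_1\sqrt{\mathcal D}+c_2$. Consequently

$$\operatorname{Re}w^HAw\ge\tfrac12\mathcal D-c_3,\qquad|\operatorname{Im}w^HAw|\le c_1\sqrt{\mathcal D}+c_2.$$

So (20) holds with $\beta$ depending only on the coefficients and $\Gamma$. Comparison with the Dirichlet Laplacian by the min–max principle gives $\mu_{k+1}(A)\ge c_4k^{2/d}-c_3$ with $c_4>0$. Therefore

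$$\varepsilon=O(k^{-1/d}\log k)\qquad(k\to\infty),$$

uniformly in the discretization.

Hence there is a $k_0$, independent of the mesh, such that GMRES($m,k$) with the eigenspace closest to zero converges for all $k_0\le k<n$ and all $m\ge1$. The exponent in (22) tends to $-1$ as $k$ grows, uniformly in $m$ and in the mesh. The matrix $A$ need not be diagonalizable.

Finally we compare the eigenspace with all other augmentation spaces, in terms of the true worst-case factor of one run,

$$\varrho_m(\mathscr Y)=\sup\{\|r_+\|/\|r\|:\ 0\ne r\perp A\mathscr Y\}.$$

**Theorem 4.2**

Fix $m$, $k$ and $\varepsilon_0\in(0,1)$. Consider a sequence of matrices satisfying the assumptions of Theorem 3.8 with $\varepsilon\le\varepsilon_0$. Suppose that every open subinterval of $(0,1)$ eventually contains an eigenvalue of $\operatorname{Re}A/\mu_n(A)$. Then $\kappa\to\infty$, and for every sequence of $k$-dimensional spaces $\mathscr Y$,

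$$\limsup\kappa\,(1-\varrho_m(\mathscr Y))\le2m^2+C_m\varepsilon_0,\qquad\liminf\kappa\,(1-\varrho_m(\mathscr Z))\ge2m^2(1-C\sqrt{\varepsilon_0}).$$

Here $C_m$ depends only on $m$, and $C$ is the constant in (22).

*Proof*

The number of normalized eigenvalues in any subinterval of $(0,1)$ tends to infinity, so $\kappa\to\infty$. The second inequality follows from (22), because $T_m(\frac{\kappa+1}{\kappa-1})=1+2m^2/\kappa+O(\kappa^{-2})$.

For the first inequality, scale $A$ so that $\mu_n(A)=1$, and put $\mu=\mu_{k+1}(A)=1/\kappa$. Implied constants may now depend on $m$. From (20) and (21) we get $\beta^2\le\mu$, $\|\operatorname{Im}A\|\le\varepsilon_0\sqrt\mu$ and $\|A\|\le2$.

Choose a unit vector $w_0\perp A\mathscr Y$ in the span of the first $k+1$ eigenvectors of $\operatorname{Re}A$. Both $\|Aw_0\|$ and $\|A^Hw_0\|$ are at most $\mu+\varepsilon_0\sqrt\mu$. Together with (20), this gives eventually

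$$|w_0^HAw_0|\le(1+\varepsilon_0)\mu,\qquad w_0^HA^pw_0=O(\varepsilon_0\mu)\quad(2\le p\le m). \tag{26}$$

Let $x_j=(1-\cos(j\pi/m))/2$ for $j=0,\dots,m$. Let $a_j>0$ be the modulus of the derivative at $0$ of the $j$th Lagrange polynomial for these nodes. The derivatives alternate in sign, so interpolation of $T_m(1-2x)$ shows that $\sum_ja_j=2m^2$. Also $|q'(0)|\le\sum_ja_j|q(x_j)|$ for $q\in\mathscr P_m^*$.

Choose successively unit vectors $w_1,\dots,w_m$ with $\|(A-x_jI)w_j\|\to0$. We require that $\operatorname{span}\{w_j,Aw_j,\dots,A^mw_j\}$ be orthogonal to $A\mathscr Y$ and to the corresponding spaces of $w_0,\dots,w_{j-1}$. This is possible because only a bounded number of linear conditions is imposed, while the number of eigenvalues of $\operatorname{Re}A$ near $x_j$ tends to infinity and $\|\operatorname{Im}A\|\to0$. Put

$$r=w_0+\sum_{j=1}^m\sqrt{\mu a_j}\,w_j,\qquad\text{so that}\quad\|r\|^2=1+\mu\sum_{j=1}^ma_j.$$

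Let $q$ be an optimal polynomial for $r$, and put $M=\max_j|q(x_j)|\ge1$. The coefficients of $q$ are $O(M)$. The orthogonality relations and (26) give

$$\begin{aligned}\|r_+\|^2&\ge|w_0^Hq(A)w_0|^2+\mu\sum_{j=1}^ma_j\|q(A)w_j\|^2\\&\ge1-2\mu\sum_{j=0}^ma_j|q(x_j)|+\mu\sum_{j=1}^ma_j|q(x_j)|^2-O(\varepsilon_0\mu M)-o(\mu M^2).\end{aligned}$$

Since $q(x_0)=1$, it follows that

$$0\le\frac{\|r\|^2-\|r_+\|^2}\mu\le4m^2-\sum_{j=1}^ma_j(|q(x_j)|-1)^2+O(\varepsilon_0M)+o(M^2).$$

Hence $M$ is eventually bounded by a constant depending only on $m$. We conclude that $1-\varrho_m(\mathscr Y)^2\le\mu(4m^2+O(\varepsilon_0)+o(1))$, which proves the first inequality. □

The density assumption holds, for instance, in Example 2 with $D=I$ and tensor-product linear elements on uniform grids in a cube. There the normalized eigenvalues of the principal part sample a continuous symbol which vanishes at the origin, and the other terms are relatively small. For such problems and fixed $m$, as the mesh is refined, no $k$-dimensional space improves on the worst-case gain per run of the eigenspace by more than a factor which tends to $1$ as $k$ grows.

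Two limitations should be stated. First, the eigenspace, or an approximation as in Remark 2.1, is assumed to be available. We prove nothing about whether harmonic Ritz vectors find it. Second, the number $k_0$ in Example 2 depends on the coefficients, so the result is not uniform in the Péclet number.
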